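# On the Convergence of the STEP-GP and LGP Methods with Bounded Quantization Resolution and No Statistical Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

This technical note studies two learning-based forms of the Alternating Direction Method of Multipliers (ADMM) for the sharing problem: STEP-GP and its quantized variant LGP. Duarte, Nghiem and Wei proved that both converge geometrically in expectation. They assumed that the regression covariance is the true error covariance and that the quantization resolution is unbounded. We remove both assumptions for modified versions of the algorithms. Let exact ADMM contract by a factor $a$, and let each agent have $p$ variables and send $B\ge1$ bits per round. Our version of LGP always converges geometrically. It attains every rate above $\max\{a,2^{-B/p}\}$, for any number of agents, if the proximal operators are differentiable at the solution. Under the usual strong convexity conditions, directional differentiability suffices, which covers all semialgebraic costs. No protocol can improve the term $2^{-B/p}$. We also determine the worst-case effect of the STEP-GP querying threshold on the rate.

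## 1. Introduction

This note strengthens the convergence theorems of Duarte, Nghiem and Wei [1]. In STEP-GP [2], a coordinator learns the agents' Moreau envelopes with Gaussian processes (GP) and queries an agent only when its prediction is too uncertain. LGP [3] also quantizes the replies, and [4] adapts the resolution. For an uncertainty threshold $\alpha^{2k}$, Theorems 4 and 6 of [1] bound the expected residual by $O(q^k)$ for every $q>\max\{a,\alpha\}$. The proofs equate the regression covariance with the true mean square error. For LGP they also need unbounded resolution. With bounded resolution, Section 5.4 of [1] stops the algorithm at a finite iteration.

Geometric convergence with finitely many bits is known for other distributed schemes [5, 6]. The general framework of Michelusi, Scutari and Lee [7] uses $O(p\log(1+1/(1-a)))$ bits per agent and iteration, and preserves the iteration count up to a constant factor. The closest result to ours is due to Lin, Kostina and Hassibi [8]. For gradient descent with *one* worker and unquantized rate $a$, they obtain the rate $\max\{a,\varrho_p2^{-B/p}\}$. The covering factor $\varrho_p$ is $\sqrt p$ for scalar quantizers and tends to one for good vector quantizers in high dimension. They leave the case of several workers open. Curvature information is used to save communication in [9, 10], under Lipschitz Hessians or special structure.

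Our main result, Theorem 5, gives the rate $\max\{a,2^{-B/p}\}$ for ADMM with any number of agents, in every dimension, using scalar quantizers. The solution may lie at a kink of the proximal operators. In particular, if $a\ge1/2$, one bit per coordinate gives every rate that [1] obtains with unbounded resolution. Unlike the constants in [7, 8], ours depend on the individual problem.

Several ingredients are borrowed:

- The perturbation argument follows [1, 11]. Shrinking windows and the volume lower bound are standard in rate-limited control [12].
- Training only on mistakes is the principle of the second-order perceptron [13].
- Linearizations of a positively homogeneous map pass through its vertex, a fact that underlies semismooth Newton methods [14].
- Section 4 uses a set of possible gradients as in STEP [15], Taylor-remainder weights as in [16], and a determinant argument related to [17].

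We first collect preliminary results and formulate the problem. We then analyze STEP-GP and, independently, LGP.

## 2. Preliminary Convergence Results

Throughout, $C$ denotes constants that may depend on the problem and the run, but not on the iteration.

### 2.1. Perturbed Contractions

Let $0\le a<\alpha$. If $\epsilon^{k+1}\le a\epsilon^k+c\alpha^k$ from iteration $k_s$ on, then induction gives

$$
\frac{\epsilon^k}{\alpha^k}\le\Big(\frac a\alpha\Big)^{k-k_s}\frac{\epsilon^{k_s}}{\alpha^{k_s}}+\frac{c}{\alpha-a}.\tag{1}
$$

### 2.2. GP Regression with Gradient Data

Fix a zero-mean stationary GP on $\mathbb R^p$ with a nonzero spectral density $S$ such that $\int(1+\|\xi\|^6)S(\xi)\,d\xi<\infty$. The squared exponential kernel is an example. Its reproducing kernel Hilbert space $\mathcal H$ has two properties.

- **(K1)** Each $g\in\mathcal H$ is $C^3$, and its derivatives of order at most three are bounded by $C\|g\|_{\mathcal H}$.
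- **(K2)** For all $z,v\in\mathbb R^p$ and symmetric $J$, some $g\in\mathcal H$ has $\nabla g(z)=v$, $\nabla^2g(z)=J$ and $\|g\|_{\mathcal H}\le C(\|v\|+\|J\|)$.

Property (K1) is the Cauchy–Schwarz inequality in the Fourier representation of $g$. For (K2), the Gram matrix of the distinct first and second derivative functionals at $z$ does not depend on $z$. It is nonsingular because a nonzero polynomial vanishes only on a null set.

Write $D_zg=\nabla g(z)$. Given gradient data $(z_j,y_j)$ with noise covariances $\tau_j^2I$, let $\mu(z)$ and $\Sigma(z)$ be the posterior mean and covariance of the gradient. We use two standard descriptions of them; see [18]. As a linear minimum mean square estimator, $\mu(z)=\sum_jW_jy_j$, where the matrices $W_j$ attain

$$
\operatorname{trace}\Sigma(z)=\min_{W}\Big\|D_z-\sum_jW_jD_{z_j}\Big\|_{\rm HS}^2+\sum_j\tau_j^2\|W_j\|_F^2.\tag{2}
$$

If all $\tau_j>0$, then also $\mu=\nabla\hat g$, where $\hat g$ minimizes

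$$
E(g)=\|g\|_{\mathcal H}^2+\sum_j\tau_j^{-2}\|y_j-\nabla g(z_j)\|^2.\tag{3}
$$

These formulas are algebraic. We never assume that the data come from the GP.

**Lemma 1.** *If all $\tau_j>0$, then $\|\nabla g(z)-\mu(z)\|^2\le E(g)\operatorname{trace}\Sigma(z)$ for every $g\in\mathcal H$.*

*Proof:* Write the difference as $(D_z-\sum_jW_jD_{z_j})g-\sum_jW_j(y_j-\nabla g(z_j))$, and apply the Cauchy–Schwarz inequality and (2). □

### 2.3. Linearization at a Kink

Let $0\le L_-\le L_+$. Denote by $\mathcal J$ the set of symmetric matrices with spectrum in $[L_-,L_+]$.

**Lemma 2.** *Let $G_1,\dots,G_n$ be $L_+$-Lipschitz gradients of $L_-$-strongly convex functions on $\mathbb R^p$.*

*(a) For all $z,z'$, there is $J\in\mathcal J$ with $G_i(z)-G_i(z')=J(z-z')$.*

*(b) Suppose each $G_i$ has one-sided directional derivatives at $z_i^*$. Then there are $J_i\in\mathcal J$ with the following property. For all $C_1,\zeta>0$ there exist $w\in\mathbb Z^p$ and $\theta_0>0$ such that*

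$$
\big\|2G_i(z+\theta w)-G_i(z+2\theta w)-G_i(z_i^*)-J_i(z-z_i^*)\big\|\le\zeta\theta
$$

*for all $i$, whenever $0<\theta\le\theta_0$ and $\|z-z_i^*\|\le C_1\theta$.*

*Proof:* For (a), mollify, average the Hessian along the segment, and pass to a limit in the compact set $\mathcal J$.

For (b), the quotients $(G_i(z_i^*+\theta v)-G_i(z_i^*))/\theta$ are $L_+$-Lipschitz in $v$. As $\theta\downarrow0$, they therefore converge uniformly on bounded sets to a positively homogeneous map $\Phi_i$. Like the quotients, $\Phi_i$ is the $L_+$-Lipschitz gradient of an $L_-$-strongly convex function.

By Rademacher's theorem, all the $\Phi_i$ are differentiable at some common point $e$. Put $J_i=D\Phi_i(e)\in\mathcal J$. Homogeneity gives $\Phi_i(e)=J_ie$, and hence

$$
\Phi_i(Me+v)-J_i(Me+v)=M\big[\Phi_i(e+v/M)-\Phi_i(e)-J_iv/M\big]\to0
$$

as $M\to\infty$, uniformly for bounded $v$.

Let $w$ be an integer vector nearest to $Me$. For large $M$, the maps $\Phi_i$ and $J_i$ differ by at most $\zeta/6$ at $v+w$ and at $v+2w$ whenever $\|v\|\le C_1$. Choose $\theta_0$ so that the quotients are within $\zeta/6$ of $\Phi_i$ at all these points. The claim follows with $v=(z-z_i^*)/\theta$, since $2J_i(v+w)-J_i(v+2w)=J_iv$. □

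## 3. Problem Formulation

The sharing problem is

$$
\text{minimize}\quad\sum_{i=1}^nf_i(x_i)+h\Big(\sum_{i=1}^nx_i\Big),\qquad x_i\in\mathbb R^p,
$$

where all functions are closed, proper and convex. Agent $i$ knows $f_i$ and the coordinator knows $h$. For $\rho>0$, the gradient of the Moreau envelope of $f_i$ is the $\rho$-Lipschitz map

$$
G_i(z)=\rho\big(z-\mathbf{prox}_{\frac1\rho f_i}(z)\big).
$$

Given estimates $\beta_i^k$ of $G_i(z_i^k)$, the iteration of [1] is

$$
\begin{aligned}
\bar y^{k+1}&=\arg\min_{\bar y}\big\{h(n\bar y)+(n\rho/2)\|\bar y-\bar x^k-u^k\|^2\big\},\\
z_i^k&=x_i^k-\bar x^k+\bar y^{k+1}-u^k,\\
x_i^{k+1}&=z_i^k-\beta_i^k/\rho,\\
u^{k+1}&=u^k+\bar x^{k+1}-\bar y^{k+1}=-\bar\beta^k/\rho.
\end{aligned}\tag{4}
$$

Bars denote averages over the agents. As in [1], only the agents' replies are quantized.

Write $s=(x,u)$, $z^k=z(s^k)$ and $s^{k+1}=\Gamma(s^k,\beta^k)$. Let $s^*$ be a fixed point of the exact iteration, that is, a primal-dual solution, and put $z^*=z(s^*)$. For a norm $\|\cdot\|_*$ and a number $a<1$, consider the inequality

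$$
\|\Gamma(s,\beta)-s^*\|_*\le a\|s-s^*\|_*.\tag{5}
$$

- **Assumption 1:** Inequality (5) holds whenever $\beta_i=G_i(z_i(s))$ for all $i$.
- **Assumption 2:** The $G_i$ are as in Lemma 2 for some $L_-\le L_+\le\rho$. Inequality (5) holds whenever $\beta_i=G_i(z_i^*)+J_i(z_i(s)-z_i^*)$ with $J_i\in\mathcal J$ for all $i$.

Assumption 1 is the contraction property that [1] takes from Deng and Yin [19]. Assumption 2 says that the contraction follows from curvature bounds alone. It implies Assumption 1 by Lemma 2(a). We verify it in two standard settings; the constant in the first is that of [19].

**Lemma 3.** *Let each $f_i$ be $\nu$-strongly convex, with $\nu>0$, and let $L>0$. Assumption 2 holds in each of the following cases.*

*(a) Each $\nabla f_i$ is $L$-Lipschitz. Here $a=(1+\delta)^{-1/2}$ with $\delta=2/(\rho/\nu+L/\rho)$.*

*(b) $\nabla h$ is $L$-Lipschitz. Here $a^2=\max\{\rho/(\rho+2\nu),\chi\}$ with $\chi=nL/(nL+2\rho)$.*

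*Proof:* A primal-dual solution exists in both cases. Take $L_-=\rho\nu/(\rho+\nu)$, with $L_+=\rho L/(\rho+L)$ in (a) and $L_+=\rho$ in (b).

Regard $u$ as repeated $n$ times. Put $H(y)=h(\sum_iy_i)$, $y=\mathbf{prox}_{\frac1\rho H}(x+u)$ and $r=x+u-y$. Then $z=y-u$ and $\rho r\in\partial H(y)$. From now on, let each variable denote its deviation from the fixed point. Expanding squares gives

$$
\|z\|^2=\|x\|^2+\|u\|^2-\|x-y\|^2-2\langle r,y\rangle.
$$

Monotonicity yields $\|z\|^2\le\|x\|^2+\|u\|^2$. In (b), cocoercivity gives $\langle r,y\rangle\ge\frac{\rho}{nL}\|r\|^2$. Since $u=r-(x-y)$, the Cauchy–Schwarz inequality improves the bound to $\|z\|^2\le\|x\|^2+\chi\|u\|^2$.

With $J=\operatorname{diag}(J_i)$, the next state satisfies $x^+=(I-J/\rho)z$ and $\|u^+\|\le\|Jz/\rho\|$. For an eigenvalue $j$ of $J/\rho$, write $1=(1-j)^2+j^2+2j(1-j)$.

In (a), $j/(1-j)\in[\nu/\rho,L/\rho]$, so $2j(1-j)\ge\delta((1-j)^2+j^2)$. Thus $\|z\|^2\ge(1+\delta)(\|x^+\|^2+\|u^+\|^2)$, which proves (5) for $\|s\|_*^2=\|x\|^2+\|u\|^2$.

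In (b), $2j(1-j)\ge(2\nu/\rho)(1-j)^2$. Thus $\|z\|^2\ge(1+2\nu/\rho)\|x^+\|^2+\|u^+\|^2$, which proves (5) for $\|s\|_*^2=\|x\|^2+\chi\|u\|^2$. □

Define the residual $\epsilon^k=\|s^k-s^*\|_*$. The map $\Gamma$ is affine in $\beta$, and $z(\cdot)$ is Lipschitz. Under Assumption 1, it follows that

$$
\epsilon^{k+1}\le a\epsilon^k+c_1\max_i\|\beta_i^k-G_i(z_i^k)\|,\qquad\|z_i^k-z_i^*\|\le c_2\epsilon^k,\tag{6}
$$

where $c_1,c_2>0$ depend only on $n$, $\rho$ and the norm. Under Assumption 2, each $G_i(z_i^k)$ in (6) may be replaced by any vector allowed in that assumption.

## 4. Convergence Analysis of the STEP-GP Algorithm without a Statistical Model

### 4.1. Preliminaries

Fix $\alpha\in(0,1)$. At iteration $k$, the coordinator sorts the numbers $\operatorname{trace}\Sigma_i^k(z_i^k)$ in increasing order, with a fixed rule for ties. It skips the longest initial segment whose sum is below $\alpha^{2k}$. The other agents return $\beta_i^k=G_i(z_i^k)$. This solves the querying problem (6) of [1], and every queried agent has trace at least $\alpha^{2k}/n$.

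For a skipped agent, the *original* algorithm uses $\beta_i^k=\mu_i^k(z_i^k)$ with all $\tau_j=0$. The *modified* algorithm makes two changes when predicting at $z$:

1. It assigns the noise level $\tau_j=\|z-z_j\|^2$ to the past query $z_j$.
2. It projects $\mu(z)$ onto the ball with center $y_j$ and radius $\rho\|z-z_j\|$, where $z_j$ is a nearest past query, if there is one.

The ball contains $G_i(z)$, so the projection cannot increase the error. If $z$ is itself a past query, the prediction is exact.

### 4.2. Upper Bound on the ADMM Residual and on the Number of Queries

**Lemma 4.** *For either algorithm, suppose $\epsilon^k=O(q^k)$ for some $0<q<\sqrt\alpha$. Then each agent is queried $O(\log K)$ times in the first $K$ iterations.*

*Proof:* Suppose an agent is queried at infinitely many times $k_1<k_2<\cdots$, at points $z_1,z_2,\dots$. Put $S_N=k_1+\dots+k_N$. Every noise level later assigned to $z_j$ is at most $\hat\tau_j=Cq^{2k_j}$.

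Let $e_j$ be the standard basis of $\ell^2$, and define $\varphi_j=(D_{z_j},\sqrt p\,\hat\tau_je_j)$, using the Hilbert–Schmidt norm on the first component. Take the $W_j$ in (2) to be multiples of the identity. This shows that the distance from $\varphi_j$ to the span of its predecessors is at least $\alpha^{k_j}/\sqrt n$. Hence

$$
\|\varphi_1\wedge\dots\wedge\varphi_N\|\ge n^{-N/2}\alpha^{S_N}.
$$

By (K1) and Taylor expansion at $z_i^*$, we can write $\varphi_j=\varphi_j'+\varphi_j''$. Here the $\varphi_j'$ are bounded and lie in a fixed space of dimension at most $p+1$, while $\|\varphi_j''\|\le Cq^{2k_j}$. In the expanded exterior product, every term with more than $p+1$ factors $\varphi_j'$ vanishes. Hadamard's inequality bounds the sum of the other terms by $C^Nq^{2S_{N-p-1}}$. Therefore

$$
\frac{\ln\alpha}{\ln q}\,S_N\ge2S_{N-p-1}-CN.
$$

The coefficient on the left is less than two, and $S_N\ge N(N-1)/2$. So $S_N\ge(1+c)S_{N-p-1}$ for some $c>0$ and all large $N$. Thus $k_N\ge S_N/N$ grows exponentially. □

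**Theorem 1.** *Under Assumption 1, the modified STEP-GP algorithm has the following properties.*

*(a) $\epsilon^k=O(q^k)$ for every $q>\max\{a,\sqrt\alpha\}$.*

*(b) If each $G_i$ has a Lipschitz Jacobian near $z_i^*$, the bound holds for every $q>\max\{a,\alpha\}$. If also $\alpha>a^2$, only $O(\log K)$ queries occur in $K$ iterations.*

*Proof:* Consider an agent skipped at iteration $k$, and put $z=z_i^k$. Let $d$ be the distance from $z$ to its past queries. We may assume $d>0$.

For (a), use (K2) to choose $g$ with $\|\nabla g(z)\|=1$ and $\|g\|_{\mathcal H}\le C$. Since $\Sigma$ does not depend on the observed values, we can apply Lemma 1 with all $y_j=0$. This gives

$$
1\le C\alpha^{2k}(1+k/d^4).
$$

For large $k$, there is therefore a past query, and $d\le Ck^{1/4}\alpha^{k/2}$. The projected prediction has error at most $2\rho d$. Now apply (6) and (1).

For (b), part (a) gives $z_i^k\to z_i^*$. For large $k$, choose $g$ by (K2) with $\nabla g(z)=G_i(z)$ and $\nabla^2g(z)=DG_i(z)$. Then $\|G_i(z')-\nabla g(z')\|\le C\|z'-z\|^2$ for every $z'$. This follows from Taylor's theorem near $z_i^*$, and from the Lipschitz continuity of both maps elsewhere. Hence $E(g)\le C(1+k)$, and Lemma 1 bounds the prediction error by $C\sqrt{1+k}\,\alpha^k$. The rate follows from (6) and (1), and the query count from Lemma 4. □

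Doubly exponential accuracy in the number of evaluations is classical for secant methods [20]. Lemma 4 shows that the STEP-GP querying rule produces it on its own. The lemma also applies to the original algorithm. If the expectation bound of [1, Theorem 4] holds and $\alpha>a^2$, then Markov's inequality and the Borel–Cantelli lemma give $O(\log K)$ queries almost surely.

### 4.3. Sharpness of the Rate of Convergence

**Theorem 2.** *Fix either algorithm, a kernel, $\alpha$ and an initial state. Let $n=p=1$, $\rho=2$ and $h=0$. There is a $\frac23$-strongly convex cost with a $6$-Lipschitz derivative for which $\epsilon^k=O(q^k)$ fails for every $q<\sqrt\alpha$.*

*Proof:* We construct $G$ while answering the queries. After $N$ answers, $G(z)=z-m_N$ on an open interval $I_N$ with center $m_N$ and radius $4^{-N}$, and $I_N$ contains no past query. Initially $G(z)=z$.

When the next query arrives, add to $G$ a trapezoidal function that equals $\pm4^{-N-1}$ on the middle half of $I_N$ and vanishes outside $I_N$. The two signs give disjoint candidates for $I_{N+1}$. Choose one that omits the new query, and then answer. Earlier answers remain valid, and all slopes stay in $[1/2,3/2]$.

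Each such $G$, and the uniform limit, is the envelope gradient of the cost defined by $f'(z-G(z)/2)=G(z)$. The slopes of $f'$ lie in $[2/3,6]$.

If the queries stop, the two possible next modifications give the same run but different solutions. The algorithm then fails to converge for one of them. Otherwise $z^*=\lim m_N$ satisfies $|z^*-m_N|\le4^{-N}/3$, so the $N$th query is at distance at least $\frac23\,4^{-N}$ from $z^*$. A bound $\epsilon^k=O(q^k)$ with $q<\sqrt\alpha$ would force $k_N=O(N)$, contradicting Lemma 4. □

Lemma 3(a) gives $a=\sqrt3/2$ for this example. For $\alpha>3/4$, the rate $\max\{a,\alpha\}$ of [1] therefore does not follow from strong convexity and smoothness alone.

## 5. Convergence Analysis of the LGP Algorithm with Bounded Quantization Resolution

### 5.1. Preliminaries

As in the limit case of [1, Section 5.4], every agent replies at every iteration. We retain the updates (4), the uniform quantizer and the regression (3). We change the quantizer's window, its input, and the choice of training data.

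Fix an integer $B\ge1$ and a number $\alpha$ with $\max\{a,2^{-B/p}\}<\alpha<1$. Set

$$
\lambda=\alpha2^{B/p}>1,\qquad\eta=\min\Big\{\frac12,\frac{\lambda-1}{24\sqrt p}\Big\},\qquad R=1+\frac{2\rho c_1c_2(1+\sqrt p)}{\alpha-a}.
$$

**Bit allocation.** At iteration $k\ge1$, coordinate $l$ receives $b_l^k$ bits, where $b_l^k$ counts the integers in $((k-1)B,kB]$ congruent to $l$ modulo $p$. Thus $\sum_lb_l^k=B$. A fixed resolution of $b$ bits per coordinate is the case $B=pb$. The quantization steps are $\Delta_l^0=1$ and $\Delta_l^k=\lambda2^{-b_l^k}\Delta_l^{k-1}$. Since $\sum_{j\le k}b_l^j$ is within one of $kB/p$,

$$
\alpha^k/2\le\Delta_l^k\le2\alpha^k.\tag{7}
$$

**Quantizer input.** The iterations are grouped into epochs. Epoch $j\ge1$ has an offset $w_j$, taken from a fixed sequence in which every vector of $\mathbb Z^p$ occurs infinitely often. In an epoch with offset $w$, agent $i$ computes

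$$
\hat G_i^k=2G_i(z_i^k+\alpha^kw)-G_i(z_i^k+2\alpha^kw).
$$

It sets $Y_i^k=\hat G_i^k$ if $\|\hat G_i^k-G_i(z_i^k)\|\le R\alpha^k$, and $Y_i^k=G_i(z_i^k)$ otherwise.

**Replies.** Initially, $\beta_i^0$ is $Y_i^0$ rounded to $\mathbb Z^p$. For $k\ge1$, let $\mu_i$ be the regression mean for the current training set of agent $i$. The coordinator sends the query together with the mid-value

$$
m_i^k=\beta_i^{k-1}+\mu_i(z_i^k)-\mu_i(z_i^{k-1}).
$$

The window in coordinate $l$ has center $m_{i,l}^k$ and length $\lambda\Delta_l^{k-1}$. It is divided into $2^{b_l^k}$ cells of length $\Delta_l^k$. There are two cases.

1. *Short reply.* If $Y_i^k$ lies in all $p$ windows, the agent sends the $B$ bits that identify its cell. The estimate $\beta_i^k$ is the cell's midpoint. The training set is unchanged.
2. *Overload.* Otherwise, the agent sends both $Y_i^{k-1}$ and $Y_i^k$, rounded to the grid $\beta_i^{k-1}+\eta\alpha^k\mathbb Z^p$. The second value becomes $\beta_i^k$. Both values enter the training set, at the points $z_i^{k-1}$ and $z_i^k$, with noise level $\eta\alpha^k$.

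Each epoch starts with empty training sets. Epoch $j$ ends once $j$ of its iterations have contained an overload. Section 5.3 explains how overloads are signalled and transmitted within the bit budget.

### 5.2. Upper Bound on the ADMM Residual and on the Number of Overloads

**Theorem 3.** *Under Assumption 1,*

$$
\epsilon^k\le C_0\alpha^k\quad\text{for all }k,\qquad C_0=\epsilon^0+\frac{c_1(R+\sqrt p)}{\alpha-a}.
$$

*The lengths of all replies are bounded independently of $k$.*

*Proof:* Since $\eta\le1/2$, both kinds of reply satisfy

$$
|\beta_{i,l}^k-Y_{i,l}^k|\le\Delta_l^k/2\le\alpha^k.\tag{8}
$$

Hence $\|\beta_i^k-G_i(z_i^k)\|\le(R+\sqrt p)\alpha^k$, and the bound follows from (6) and (1). Consequently $Y_i^{k-1}$, $Y_i^k$ and $\beta_i^{k-1}$ are all within $C\alpha^k$ of $G_i(z_i^*)$. An overload therefore transmits $2p$ bounded integers. □

For the sharp rate we need one of two conditions.

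- **(A)** Assumption 1 holds, and each $G_i$ is differentiable at the point $z_i^*$.
- **(B)** Assumption 2 holds, and each $G_i$ is directionally differentiable at the point $z_i^*$.

**Lemma 5.** *Assume (A) or (B), and let $0<\zeta\le1$. There are an offset $w$, symmetric matrices $J_i$ and integers $k_0,k_1$ with the following property. In any epoch with offset $w$ that starts at a time $k_s\ge k_0$, every iteration $k\ge k_s+k_1$ satisfies*

$$
\|Y_i^k-G_i(z_i^*)-J_i(z_i^k-z_i^*)\|\le\zeta\alpha^k\quad\text{for all }i.\tag{9}
$$

*Proof:* Theorem 3 gives $\|z_i^k-z_i^*\|\le c_2C_0\alpha^k$. Under (A), it suffices to take $w=0$ and $J_i=DG_i(z_i^*)$, which is symmetric because $G_i$ is a gradient.

Under (B), apply Lemma 2(b) with $C_1=c_2C_0$ and $\theta=\alpha^k$. We obtain $w$, $J_i\in\mathcal J$ and $k_0$ such that (9) holds with $\hat G_i^k$ in place of $Y_i^k$ throughout each epoch in question. It remains to show that the agents select $\hat G_i^k$.

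Whichever value agent $i$ selects, (8) and Lemma 2(a) place $\beta_i^k$ within $(1+\sqrt p)\alpha^k$ of a vector allowed in Assumption 2. By (6) and (1), during the epoch,

$$
\frac{\epsilon^k}{\alpha^k}\le C_0\Big(\frac a\alpha\Big)^{k-k_s}+\frac{c_1(1+\sqrt p)}{\alpha-a}.
$$

Choose $k_1$, independently of the epoch, so that the first term is at most the second for $k\ge k_s+k_1$. Two matrices in $\mathcal J$ differ by at most $\rho$ in norm. For these $k$, therefore,

$$
\|\hat G_i^k-G_i(z_i^k)\|\le\zeta\alpha^k+\rho c_2\epsilon^k\le R\alpha^k,
$$

so $Y_i^k=\hat G_i^k$. □

**Theorem 4.** *Under (A) or (B), only finitely many overloads occur.*

*Proof:* Apply Lemma 5 with $\zeta=\eta\alpha/4$. Fix an agent and drop its index. We will bound its number of overloads in a sufficiently late epoch with offset $w$, uniformly over such epochs. Let $E_N$ be the objective (3) after its $N$th overload in the epoch. Denote the minimizer by $\hat g_N$ and the minimum by $E_N^*$.

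*Step 1: an upper bound on $E_N^*$.* By (K2), choose $g$ with $\nabla g(z^*)=G(z^*)$ and $\nabla^2g(z^*)=J$. Its gradient at $z^k$ differs from $G(z^*)+J(z^k-z^*)$ by $O(\alpha^{2k})$. After enlarging $k_0$, (9) gives $\|Y^k-\nabla g(z^k)\|\le2\zeta\alpha^k$ for $k\ge k_s+k_1$ in the epoch.

At an overload with $k>k_s+k_1$, each of the two transmitted values thus differs from the corresponding value of $\nabla g$ by at most

$$
2\zeta\alpha^{k-1}+\tfrac12\sqrt p\,\eta\alpha^k\le\sqrt p\,\eta\alpha^k.
$$

Such an overload adds at most $2p$ to the objective at $g$. There are at most $k_1+1$ earlier overloads in the epoch. Each adds a bounded amount, because $Y^k-\nabla g(z^k)=O(\alpha^k)$ along the whole run. Therefore

$$
E_N^*\le C+2pN,\tag{10}
$$

with $C$ independent of the epoch.

*Step 2: each overload reveals a large prediction error.* Define linear functionals on $\mathcal H$ by

$$
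A_{k,l}(e)=\frac{\partial_le(z^k)-\partial_le(z^{k-1})}{\eta\alpha^k}.
$$

Suppose the $N$th overload occurs at time $k$, with coordinate $l$ outside its window. Write $A_N=A_{k,l}$. Let $V_N$ be coordinate $l$ of the second transmitted value minus that of the first, divided by $\eta\alpha^k$. By (7) and (8),

$$
\big|Y_l^k-Y_l^{k-1}-\mu_l(z^k)+\mu_l(z^{k-1})\big|>\frac{\lambda-1}{2}\Delta_l^{k-1}\ge\frac{\lambda-1}{4}\alpha^k.
$$

Rounding changes the difference by at most $\eta\alpha^k$. Hence $\xi_N=V_N-A_N(\hat g_{N-1})$ satisfies

$$
|\xi_N|\ge\frac{\lambda-1}{4\eta}-1\ge5\sqrt p.
$$

*Step 3: most overloads resemble an earlier one.* By (K1) and Theorem 3, $A_{k,l}$ is within $O(\alpha^k)$, in the dual norm, of the functional

$$
e\mapsto\Big\langle\nabla\partial_le(z^*),\frac{z^k-z^{k-1}}{\eta\alpha^k}\Big\rangle.
$$

These functionals form a bounded set in a finite-dimensional space. The family of all $A_{k,l}$, over the whole run, is therefore totally bounded.

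Call $N$ *exceptional* if $\|A_N-A_{N'}\|>1/2$ for all $N'<N$ in the epoch. By total boundedness, there are at most $N_1$ exceptional indices, with $N_1$ independent of the epoch.

*Step 4: a lower bound on $E_N^*$.* Since $E_{N-1}$ is quadratic,

$$
E_{N-1}(\hat g_{N-1}+e)=E_{N-1}^*+Q(e),\qquad Q(e)=\|e\|_{\mathcal H}^2+\sum_j\tau_j^{-2}\|\nabla e(z_j)\|^2,
$$

where the sum runs over the data from the first $N-1$ overloads. For $N'<N$, we have $|A_{N'}(e)|\le\sqrt{2Q(e)}$. If $N$ is not exceptional, it follows that

$$
|A_N(e)|\le(\sqrt2+\tfrac12)\sqrt{Q(e)}\le2\sqrt{Q(e)}.
$$

The two new terms of $E_N(\hat g_{N-1}+e)$ sum to at least $\frac12(\xi_N-A_N(e))^2$. For nonexceptional $N$, therefore,

$$
E_N^*-E_{N-1}^*\ge\min_{x\in\mathbb R}\Big\{\frac{x^2}4+\frac{(\xi_N-x)^2}2\Big\}=\frac{\xi_N^2}6\ge4p.
$$

The other increments are nonnegative, so $E_N^*\ge4p(N-N_1)$. Comparison with (10) gives $N\le N_0$, for a constant $N_0$ that can be taken common to all agents.

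If there were infinitely many overloads, every epoch would end. There would then be arbitrarily late epochs with offset $w$ and index $j>nN_0$. Such an epoch cannot end, a contradiction. □

### 5.3. Rate of Convergence under a Fixed Bit Budget

We now impose a hard limit. In each *round*, every agent sends exactly $B$ bits, and at most one iteration of (4) is performed. No separate flag or silence symbol is available. The initial values and the overload replies are sent over several rounds with a self-delimiting code.

Fix a block length $T$. The parties run $T$ iterations using short replies only. An agent that overloads sends zeros from that iteration to the end of the block. Each agent then reports the position of its first overload, or that it had none. This report is given $T'=\lceil\log_2(T+1)\rceil$ rounds.

If no overload is reported, the block is *confirmed*. Otherwise, let $k$ be the earliest reported iteration. The agents that overloaded at $k$ send their overload replies. The iterations through $k$ are then confirmed, the later ones are discarded, and a new block starts at $k+1$.

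The confirmed iterations are exactly those of Section 5.1. Let $\hat\epsilon^t$ be the residual of the last confirmed state after $t$ rounds.

**Theorem 5 (main result).** *Let $n,p,B\ge1$, let Assumption 1 hold, and let*

$$
\max\{a,2^{-B/p}\}<q<1.
$$

*Choose $\alpha$ strictly between $\max\{a,2^{-B/p}\}$ and $q$, and choose $T$ with $\alpha^{T/(T+T')}\le q$. With exactly $B$ bits per agent and round:*

*(a) The residual $\hat\epsilon^t$ converges to zero geometrically.*

*(b) Under (A) or (B), $\hat\epsilon^t=O(q^t)$.*

*Proof:* By Theorem 3, each block takes a bounded number of rounds. Each block also confirms at least one iteration. The number of confirmed iterations therefore grows linearly in $t$, and (a) follows from $\epsilon^k\le C_0\alpha^k$.

Under (A) or (B), Theorem 4 shows that all but finitely many blocks confirm $T$ iterations in $T+T'$ rounds. After $t$ rounds, at least $tT/(T+T')-C$ iterations are confirmed. This proves (b). □

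The usual volume argument shows that the dependence on $B$ is optimal.

**Theorem 6.** *Let $h=0$ and $f_i(x)=\frac\nu2\|x-v_i\|^2$. Consider any deterministic protocol in which the coordinator learns about $v=(v_1,\dots,v_n)$ only through $B$ bits per agent and round. For almost every $v$, its estimates satisfy*

$$
\liminf_{t\to\infty}\|\hat x^t-x^*\|^{1/t}\ge2^{-B/p}.
$$

*Proof:* Here $x^*=v$, and $\hat x^t$ takes at most $2^{nBt}$ values. The set of $v$ with error at most $q^t$ therefore has Lebesgue measure at most $C(2^Bq^p)^{nt}$. These measures are summable when $q<2^{-B/p}$. Apply the Borel–Cantelli lemma for each rational such $q$. □

These problems satisfy (A) and (B). By Lemma 3(b), their factor $a$ can be made arbitrarily small by taking $\nu$ large.

### 5.4. Remarks on the Hypotheses

**Remark 1.** The directional differentiability in (B) holds for all semialgebraic costs. Indeed, each coordinate of a difference quotient of $G_i$ is then a bounded semialgebraic function of the step, so it has a one-sided limit [21]. By Lemma 3, Theorem 5(b) covers all strongly convex semialgebraic $f_i$, provided either they or $h$ have Lipschitz gradients. With smooth $h$, this allows polyhedral or semidefinite constraints and $\ell_1$ penalties, without strict complementarity.

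**Remark 2.** For arbitrary convex costs, the differentiability in (A) is generic. Replace $f_i(x)$ by $f_i(x)-\langle v_i,x\rangle$ and $h(y)$ by $h(y-v_0)$. At a fixed point of the perturbed problem, put $\xi_i=z_i^*+v_i/\rho$ and $\xi_0=\sum_ix_i^*-v_0+u^*$. In terms of the unperturbed maps $G_i$ and $P=\mathbf{prox}_{\frac1\rho h}$, the optimality conditions give

$$
v_i=G_i(\xi_i)+\rho(\xi_0-P\xi_0),\qquad v_0=\sum_{i=1}^n\big(\xi_i-G_i(\xi_i)/\rho\big)-P\xi_0.
$$

Thus $v$ is the image of $\xi$ under a Lipschitz self-map of $\mathbb R^{(n+1)p}$. The perturbed envelope gradient is $G_i(\cdot+v_i/\rho)-v_i$, so differentiability fails only if some $G_i$ is nondifferentiable at $\xi_i$. By Rademacher's theorem, these $\xi$ form a null set, and so do their images.

**Remark 3.** Under (A), all offsets may be set to zero, which leaves one proximal evaluation per agent and iteration. In general three are used. Choosing $\alpha$ and $R$ requires upper bounds on $a$, $c_1$ and $c_2$. The term $a$ in Theorem 5 is the guarantee for exact ADMM, and we do not claim that it is a lower bound for other methods.

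## 6. Conclusion

A version of LGP converges geometrically with any fixed number of bits per round. Under a pointwise condition at the solution, it attains every rate above $\max\{a,2^{-B/p}\}$, and the second term is unavoidable. A version of STEP-GP attains every rate above $\max\{a,\sqrt\alpha\}$, and the square root cannot be improved under its querying rule. Neither result uses a statistical model of the costs. We have not bounded the time of the last overload uniformly over problems, and we do not know whether directional differentiability can be dropped from condition (B).

## References

[1] A. Duarte, T. X. Nghiem, S. Wei, On the convergence of the structural estimation of proximal operator with Gaussian processes (STEP-GP) method with adaptive quantization for communication-efficient distributed optimization, technical note, 2023.

[2] T. X. Nghiem, G. Stathopoulos, C. Jones, Learning proximal operators with Gaussian processes, Allerton Conference, 2018.

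[3] A. Duarte, T. X. Nghiem, S. Wei, Communication-efficient ADMM using quantization-aware Gaussian process regression, EURO J. Comput. Optim. 12 (2024).

[4] Communication-efficient ADMM using Gaussian process regression and fully adaptive uniform quantization, NSF Public Access Repository, record 10673643.

[5] Y. Pu, M. N. Zeilinger, C. N. Jones, Quantization design for distributed optimization, IEEE Trans. Autom. Control 62 (2017).

[6] S. Magnússon, H. Shokri-Ghadikolaei, N. Li, On maintaining linear convergence of distributed learning and optimization under limited communication, IEEE Trans. Signal Process. 68 (2020).

[7] N. Michelusi, G. Scutari, C.-S. Lee, Finite-bit quantization for distributed algorithms with linear convergence, arXiv:2107.11304.

[8] C.-Y. Lin, V. Kostina, B. Hassibi, Differentially quantized gradient methods, arXiv:2002.02508.

[9] F. Alimisis, P. Davies, D. Alistarh, Communication-efficient distributed optimization with quantized preconditioners, arXiv:2102.07214.

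[10] R. Islamov, X. Qian, P. Richtárik, Distributed second order methods with fast rates and compressed communication, arXiv:2102.07158.

[11] Y. Xie, U. V. Shanbhag, SI-ADMM: A stochastic inexact ADMM framework for resolving structured stochastic convex programs, Winter Simulation Conference, 2016.

[12] S. Tatikonda, S. Mitter, Control under communication constraints, IEEE Trans. Autom. Control 49 (2004).

[13] N. Cesa-Bianchi, A. Conconi, C. Gentile, A second-order perceptron algorithm, SIAM J. Comput. 34 (2005).

[14] L. Qi, J. Sun, A nonsmooth version of Newton's method, Math. Program. 58 (1993).

[15] G. Stathopoulos, C. Jones, Communication reduction in distributed optimization via estimation of the proximal operator, arXiv:1803.07143.

[16] Q. Wang, P. Moin, G. Iaccarino, A high order multivariate approximation scheme for scattered data sets, J. Comput. Phys. 229 (2010).

[17] R. DeVore, G. Petrova, P. Wojtaszczyk, Greedy algorithms for reduced bases in Banach spaces, Constr. Approx. 37 (2013).

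[18] M. Kanagawa, P. Hennig, D. Sejdinovic, B. K. Sriperumbudur, Gaussian processes and kernel methods: A review on connections and equivalences, arXiv:1807.02582.

[19] W. Deng, W. Yin, On the global and linear convergence of the generalized alternating direction method of multipliers, J. Sci. Comput. 66 (2016).

[20] J. M. Ortega, W. C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, 1970.

[21] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.
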